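# When Does Aggregation Protect Federated Learning with Control Variates?

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private Federated Learning, an observer of the global model faces the noise of all $M$ users, which is expected to divide the privacy loss by $\sqrt M$. We ask whether this remains true when users keep hidden control variates, as in DP-SCAFFOLD. For convex smooth objectives, with full participation and full batches, we determine the worst-case record-level privacy of DP-SCAFFOLD towards a third party up to a universal constant, for any number of users, rounds and local steps. The answer has a sharp threshold. Below it, the factor $\sqrt M$ holds at every horizon. Above it, the factor is lost within $O(\log M)$ rounds, and with many local steps the aggregates become as revealing as the list of all noisy gradients of the targeted user. When the step-size is the inverse smoothness, six local steps are safe and seven are not. The leak appears in the final model alone, also with mini-batches, and does not occur for DP-FedAvg. This disproves the published third-party guarantee of DP-SCAFFOLD. Computing the control variates at the global model removes the threshold.

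## 1 INTRODUCTION

Private Federated Learning (FL) draws on two separate ideas. The first is *amplification by aggregation*: if each of $M$ users adds Gaussian noise to its update, the average is $\sqrt M$ times more private than a single update. The second is *drift correction*: users with heterogeneous data can take many local steps if each stores a control variate that records how its gradients differ from the others'.

DP-SCAFFOLD (Noble et al., 2022) combines the two. Its control variates are averages of gradients that are already noisy, so they cost nothing against a server that sees every message. Noble et al. further state that DP-SCAFFOLD is as private as DP-FedAvg towards a third party who sees only aggregates (their Claim 4.1), and that both gain the factor $\sqrt M$ for any number of local steps (their Theorem 4.1). For this third party, however, a control variate is a hidden state, which remembers earlier rounds and is fed back into later ones. How much amplification survives this feedback?

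We answer this question for convex smooth objectives. With $T$ rounds of $K$ local steps and noise multiplier $\sigma_g$, the worst-case Gaussian privacy parameter satisfies

$$
\mu_\star^2\asymp\frac{K}{\sigma_g^2}\sum_{t=1}^T\min\Big\{1,\ \frac{(1+\tau)(1+\lambda+\dots+\lambda^{t-1})^2}{M}\Big\}.
$$

Here $\tau$ is the product of $K$, the local step-size and the smoothness, and $\lambda$ is the largest factor by which one round can stretch a perturbation of a control variate. When $\lambda>1$, an honest user with a convex objective can accumulate evidence about one record over the whole run and then raise it above everyone else's noise.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the privacy results, Section 5 locates the threshold by an exact computation, and Section 6 concludes.

## 2 RELATED WORK

**Aggregation & differential privacy.** Distributed noise generation goes back to Dwork et al. (2006) and is commonly paired with secure aggregation (Kairouz et al., 2021). We measure Differential Privacy (DP) as follows.

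**Definition 2.1** (Gaussian DP, Dong et al., 2022). Let $\Phi$ be the standard normal distribution function. An output is $\mu$-GDP if its laws $P,P'$ on any two neighboring datasets satisfy $P'(E)\le\Phi(\Phi^{-1}(P(E))+\mu)$ for every event $E$.

GDP is preserved by post-processing, the values of $\mu^2$ add under adaptive composition, and $\mu$-GDP implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP.

The works closest to ours are Noble et al. (2022) and Heikkilä (2025), who extends their accounting for multiple local steps to other noise distributions in FedAvg. Both credit the noise of the other users as if every local step were aggregated, and neither gives a lower bound. Hasırcıoğlu and Gündüz (2022) study user sampling. We let all users participate in order to isolate aggregation.

**Dynamics of control variates.** SCAFFOLD is due to Karimireddy et al. (2020). Mangold et al. (2025) show that it is a contraction for strongly convex objectives when $\tau$ is below a constant. Large $\tau$ is the regime in which a randomized variant provably saves communication (Mishchenko et al., 2022), and in which Khandelwal et al. (2026) observe inaccurate corrections on neural networks. Gradient descent is stable on convex smooth losses (Hardt et al., 2016), whereas Nesterov's method is not (Attia and Koren, 2021). Instability alone does not determine privacy, since it amplifies the noise along with the signal.

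**Techniques.** Our upper bounds shift Gaussian noise along a coupling, as in amplification by iteration (Feldman et al., 2018; Bok et al., 2024), and spread the shift across users, as in Sabater et al. (2022). Prescribing curvature along a trajectory is an idea of Attia and Koren (2021). The certificate in Section 5 follows the performance estimation method of Drori and Teboulle (2014).

**Summary.** We know of no earlier analysis that accounts for the effect of SCAFFOLD's hidden recursion on amplification by aggregation.

## 3 DP-SCAFFOLD AND ITS GAIN

### 3.1 Federated Learning Framework

Each of $M\ge2$ users holds $R$ records. We identify a record with its loss, a differentiable function on $\mathbb R^d$, and write $F_i$ for the average loss of user $i$.

**Assumption 1.** The gradient of every record is bounded in norm by $\mathcal C$. Every $F_i$ is convex and $\nu$-smooth.

This is the convex setting of Noble et al. (2022), in which clipping is inactive. For mini-batches we use a stronger condition.

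**Assumption 2.** Assumption 1 holds, and every record is convex and $\nu$-smooth.

### 3.2 Description of DP-SCAFFOLD

Fix a local step-size $\eta\in(0,1/\nu]$, a global step-size $\eta_g\ge1$, and a sampling ratio $s$ with $sR$ an integer. Set

$$
\gamma=\eta\nu,\qquad \tau=K\gamma,\qquad S=2\mathcal C/(sR).
$$

The control variates $c_i^0$ start at zero. Let $c^t=\frac1M\sum_ic_i^t$ and $h_i^t=c_i^t-c^t$. In round $t$, user $i$ starts from $y_i^0=x^{t-1}$ and computes, for $k\in[K]$,

$$
g_i^k=\nabla f_i^{t,k}(y_i^{k-1})+S\xi_i^{t,k},\qquad y_i^k=y_i^{k-1}-\eta\,(g_i^k-h_i^{t-1}).
$$

Here $f_i^{t,k}$ is the average loss of a fresh uniform batch of $sR$ records, and $\xi_i^{t,k}\sim\mathcal N(0,\sigma_g^2I)$. The round ends with

$$
c_i^t=\frac1K\sum_kg_i^k=h_i^{t-1}+\frac{x^{t-1}-y_i^K}{\eta K},\qquad
x^t=x^{t-1}+\frac{\eta_g}M\sum_i(y_i^K-x^{t-1})=x^{t-1}-\eta_g\eta Kc^t. \tag{1}
$$

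DP-FedAvg is the same algorithm with $h_i^t$ replaced by $0$.

### 3.3 Privacy Model

Neighboring datasets differ in one record, say of user 1. We call the other users *helpers*. The third party observes the *view* $(x^t,c^t)_{t\le T}$, which is also what a server sees under ideal secure aggregation.

For $s=1$, let $\mu_\star$ be the least $\mu$ such that the view is $\mu$-GDP for all $d$, $R$, $x^0$ and all neighboring datasets satisfying Assumption 1. Like the bound of Noble et al., this is a guarantee uniform in $d$ and $R$. Publishing every noisy gradient is $\mu_{\rm loc}$-GDP, where

$$
\mu_{\rm loc}=\sqrt{KT}/\sigma_g .
$$

Full amplification therefore means $\mu_\star\asymp\mu_{\rm loc}/\sqrt M$.

### 3.4 The Gain of a Round

A *pattern* is a sequence of symmetric matrices $H_1,\dots,H_K$ with $0\preceq H_k\preceq\nu I$. Define

$$
P_k=(I-\eta H_K)\cdots(I-\eta H_{k+1}),\qquad P_K=I,\qquad A=I-\frac1K\sum_{k=1}^KP_k .
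$$

Note that $\|P_k\|\le1$. Suppose a local run starts at $x$, uses the correction $h$, and has gradients $g^k=H_ky^{k-1}+r_k$. Unrolling it gives its endpoint and its new control variate:

$$
y^K=P_0x+\eta\sum_kP_k(h-r_k),\qquad c^+=Ah+\frac{(I-P_0)x}{\eta K}+\frac1K\sum_kP_kr_k. \tag{2}
$$

**Definition 3.1.** The *gain* $\lambda$ is the supremum of $\|A\|$ over all patterns in all dimensions. We write $\Gamma_t=1+\lambda+\dots+\lambda^{t-1}$.

If the $H_k$ commute, then $\|A\|<1$. A gain above one is thus invisible on quadratics and in dimension one. It arises when changing curvature rotates a perturbation.

**Proposition 3.1.** The gain depends only on $(K,\gamma)$ and is nondecreasing in $K$. Moreover:

- (a) $\lambda^2<\tau/3$, so $\lambda<1$ if $\tau\le3$.
- (b) $\lambda>1$ if $\tau\ge19$.
- (c) $2-13/\sqrt\tau\le\lambda\le2$.
- (d) For $\eta=1/\nu$, we have $\lambda<1$ if $K\le6$ and $\lambda>1$ if $K\ge7$.

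## 4 THEORETICAL ANALYSIS

We first consider the whole view, then the final model, and finally two algorithms without a threshold.

### 4.1 Privacy of the View

**Theorem 4.1** (Tight privacy guarantee). There is a universal constant $c_0>0$ such that, for all values of the parameters,

$$
c_0\,\frac{K\Psi}{\sigma_g^2}\le\mu_\star^2\le64\,\frac{K\Psi}{\sigma_g^2},\qquad
\Psi=\sum_{t=1}^T\min\Big\{1,\frac{(1+\tau)\Gamma_t^2}{M}\Big\}.
$$

The lower bound holds in dimension 3, with all records convex.

Since $\lambda\le1$ forces $\tau<19$, evaluating $\Psi$ gives three regimes.

**Corollary 4.1.** With universal implied constants:

1. If $\lambda<1$, then $\mu_{\rm loc}/\sqrt M\lesssim\mu_\star\lesssim\mu_{\rm loc}/((1-\lambda)\sqrt M)$ for every $T$.
2. If $\lambda=1$, then $\mu_\star\asymp\mu_{\rm loc}\min\{1,T/\sqrt M\}$.
3. If $\lambda>1$, then $\mu_\star\asymp\mu_{\rm loc}$ for all $T\ge2t_0$, where $t_0=\lceil\log M/(2\log\lambda)\rceil$.

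With many local steps, aggregation does not even save a constant factor.

**Theorem 4.2** (Complete loss of amplification). If $\lambda>1$, then

$$
(\lambda-1)\Big(1-\frac{t_0+1}{T}\Big)\mu_{\rm loc}\le\mu_\star\le\mu_{\rm loc}.
$$

In particular, $\mu_\star/\mu_{\rm loc}\to1$ when $\tau\to\infty$ and $T/\log M\to\infty$.

**Sketch of proof.** For the upper bound, we couple two neighboring runs so that their views coincide. In early rounds, user 1 hides the record with its own noise, which costs one unit of $\Psi$ per round. In the last rounds, its control variates drift apart by at most $S\Gamma_t$, and the helpers share the cost of cancelling this drift. The factor $1+\tau$ appears because curvature contracts the noise that a helper adds early in a round.

For the lower bound, one coordinate serves as a clock, which lets a fixed convex loss present a prescribed pattern at each round. User 1 first runs with gain exactly one in the relevant direction, so that its control variate sums the evidence from successive rounds. It then switches to gain $\lambda$ until this sum exceeds the helpers' noise. Appendices B and C contain the full proofs.

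**Mini-batches and small datasets.** The coupling also gives the following bound.

**Proposition 4.1.** Suppose that Assumption 2 holds, or that Assumption 1 holds and $s=1$. Condition on batches that contain the differing record at most $\bar N$ times per round. The view is then $\mu$-GDP with

$$
\mu^2=\frac{32(1+\tau)K}{(M-1)\sigma_g^2}\sum_{t=1}^T\min\{\bar N\Gamma_t/K,\ sR\}^2 .
$$

If $sK\ge3\log(2T/\delta)$, a Chernoff bound allows $\bar N=2sK$ outside an event of probability $\delta/2$. For $\lambda<1$, the view is then $(\mu^2/2+\mu\sqrt{2\log(2/\delta)},\delta)$-DP with

$$
\mu\lesssim\frac{s\sqrt{KT/M}}{(1-\lambda)\sigma_g}.
$$

Under these conditions, the noise calibration of Noble et al. is valid when $\lambda$ is bounded away from one. This includes the step-sizes of their utility theorem, for which $\tau\le1/24$.

### 4.2 Privacy of the Final Model

The lower bounds above use the whole view, large $R$, and one record whose smoothness constant may exceed $\nu$, as Assumption 1 permits. The threshold does not depend on these features.

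**Theorem 4.3** (The final model leaks). Fix $K,\eta,\nu,\mathcal C,s,\sigma_g$ with $\lambda>1$. There is $c_1>0$ such that the following holds for all large $M$. Let $1\le\eta_g\le\sqrt M$,

$$
T=\Big\lceil\frac{\log(M\log M)}{2\log\lambda}\Big\rceil,\qquad R\ge\sqrt M\log^3M .
$$

Then there are neighboring datasets in dimension 3, satisfying Assumption 2, for which the two laws of $x^T$ are at total variation distance at least $c_1$.

Both sizes are nearly minimal. Proposition 4.1 with $\bar N=K$ gives $\mu^2=O(\min\{\lambda^{2T},TR^2\}/M)$. So $T$ cannot be reduced by a constant factor, and $R$ can be reduced only by logarithmic factors.

**Consequence for the published guarantee.** Take $s$ as small as desired and $\delta=1/M$. For these parameters, Theorem 4.1 of Noble et al. asserts that $x^T$ is $(O(\epsilon),\delta)$-DP with $\epsilon=O(\log^{3/2}M/\sqrt M)$. The total variation distance would then tend to zero, contradicting Theorem 4.3. Our results do not affect their guarantee towards the server.

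### 4.3 Algorithms Without a Threshold

Karimireddy et al. (2020) also propose *Option I*, which computes the control variate at the global model. In its private version, $c_i^t$ is the average of $K$ additional noisy gradients evaluated at $x^{t-1}$. The server still updates $x^t$ from the endpoints $y_i^K$.

**Proposition 4.2.** Suppose that Assumption 2 holds, or that Assumption 1 holds and $s=1$. The views of DP-FedAvg and of Option I are $\mu$-GDP with

$$
\mu^2=\frac{33(1+\tau)KT}{(M-1)\sigma_g^2}.
$$

**Take-away messages.** (i) DP-SCAFFOLD and DP-FedAvg are not equally private towards a third party. For $\eta=1/\nu$ and $K=7$, their GDP parameters differ by a factor of order $\sqrt M$ once $T\ge2t_0$. (ii) Option I doubles the number of gradients and restores the factor $\sqrt{M/(1+\tau)}$ at every horizon. Tovmasyan et al. (2026) analyze its convergence for large $\tau$ under Hessian similarity.

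## 5 EXPLICIT COMPUTATION OF THE THRESHOLD

We prove Proposition 3.1(d). By Lemma A.1, when $\gamma=1$ the gain is the maximum of $\|w_0-\frac1K\sum_{j<K}w_j\|$ subject to $\|w_0\|=1$ and $\langle w_{j-1}-w_j,w_j\rangle\ge0$ for all $j$. By monotonicity in $K$, two cases suffice.

**Seven steps.** The vectors

$$
(1,0),\ (.5,.5),\ (0,.5),\ (-.2,.4),\ (-.3,.3),\ (-.36,.18),\ (-.378,.126)
$$

satisfy the constraints with equality and sum to $(.262,\,2.006)$. Hence $49\lambda^2\ge6.738^2+2.006^2>49.4$.

**Six steps.** We have the identity

$$
35\|w_0\|^2-\Big\|5w_0-\sum_{j=1}^5w_j\Big\|^2-\sum_{j=1}^58j(6-j)\langle w_{j-1}-w_j,w_j\rangle=\sum_{a,b=0}^5Q_{ab}\langle w_a,w_b\rangle,
$$

where

$$
Q=\begin{pmatrix}
10&-15&5&5&5&5\\
-15&39&-33&-1&-1&-1\\
5&-33&63&-37&-1&-1\\
5&-1&-37&71&-33&-1\\
5&-1&-1&-33&63&-21\\
5&-1&-1&-1&-21&39
\end{pmatrix}.
$$

The lower-right principal minors of $Q$ are $39$, $2016$, $99216$, $3328768$, $10288896$ and $8572160$. Thus $Q\succ0$, and $36\lambda^2\le35$. ∎

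## 6 CONCLUSION

The benefit of aggregation in DP-SCAFFOLD is governed by the gain of its control variate recursion, and it disappears after logarithmically many rounds when this gain exceeds one. Our lower bounds use constructed losses. They rule out a general guarantee, but do not show that a particular model such as logistic regression leaks. We also leave open a tight formula with user sampling, with mini-batches, or under Assumption 2.

## ORGANIZATION OF THE APPENDIX

Appendix A studies the gain. Appendix B proves the upper bounds and Appendix C the lower bounds.

## A PROPERTIES OF THE GAIN

### A.1 Chains

Call $w_0,\dots,w_{K-1}$ a *chain* if the differences $d_j=w_{j-1}-w_j$ satisfy $\|d_j\|^2\le\gamma\langle d_j,w_{j-1}\rangle$. Equivalently,

$$
(2-\gamma)\|d_j\|^2\le\gamma\big(\|w_{j-1}\|^2-\|w_j\|^2\big). \tag{3}
$$

Write $\bar w=\frac1K\sum_jw_j$.

**Lemma A.1.** The gain is the maximum of $\|w_0-\bar w\|$ over chains with $\|w_0\|=1$. The maximum is attained in $\mathbb R^2$.

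*Proof.* Given a pattern, the vectors $w_j=P_{K-j}^\top w_0$ satisfy $d_j=\eta H_{K-j+1}w_{j-1}$. They therefore form a chain, and $A^\top w_0=w_0-\bar w$. Conversely, any chain arises in this way from $H_1=0$ and $\eta H_{K-j+1}=d_jd_j^\top/\langle d_j,w_{j-1}\rangle$, taken to be zero if $d_j=0$.

Choose a unit vector $p$ with $\langle p,w_0-\bar w\rangle=\|w_0-\bar w\|$. The map $w\mapsto(\langle p,w\rangle,\|w-\langle p,w\rangle p\|)$ preserves norms and does not increase distances, so it preserves (3). It does not decrease the objective. We may thus restrict to $\mathbb R^2$, where compactness gives a maximizer. ∎

### A.2 Proof of Proposition 3.1

**Monotonicity.** For an optimal chain, $K\lambda=\sum_j\langle p,w_0-w_j\rangle$. Repeating the vector with the largest summand gives a chain of length $K+1$ whose value is at least $\lambda$.

**(a)** Summing (3) gives $\sum_j\|d_j\|^2\le\gamma$. We have $w_0-\bar w=\sum_j(1-j/K)d_j$ and $\sum_{j=1}^{K-1}(1-j/K)^2<K/3$. Apply Cauchy–Schwarz.

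**(b)** Identify $\mathbb R^2$ with $\mathbb C$. For $\omega>0$, let $r=1-\gamma/(1+i\omega)$. Then $|1-r|^2=\gamma\operatorname{Re}(1-r)$, so $w_j=r^j$ is a chain. The formula

$$
\log r=\int_{1-\gamma}^1\frac{-x+i\omega}{x^2+\omega^2}\,dx
$$

gives $\arg r\ge\gamma\omega/(1+\omega^2)$ and $\log|r|\ge-(\arg r)/\omega$.

If $\tau\ge19$, then $K\arg r>3\pi/2$ at $\omega=3.7$, while $\arg r\to0$ as $\omega\to\infty$. So some $\omega\ge3.7$ has $K\arg r=3\pi/2$. Then $r^K=-ib$ with $b\ge e^{-3\pi/(2\omega)}>1/\omega$, because $3.7\log3.7>3\pi/2$. The sum $\sum_jw_j=(1+ib)(1+i\omega)/\gamma$ has negative real part, so $\lambda>1$.

**(c)** The upper bound follows from $\|P_k\|\le1$. The lower bound is trivial for $\tau\le42$. Otherwise set

$$
n=\lceil\pi K/\sqrt\tau\rceil<K,\qquad \theta=\pi/n\le\gamma/\sqrt\tau,\qquad \rho=1-2\theta^2/\gamma,\qquad r=\rho e^{i\theta}.
$$

Then $|1-r|^2\le(1-\rho)^2+\theta^2\le2\theta^2\le\gamma\operatorname{Re}(1-r)$, so $w_j=r^{\min(j,n)}$ is a chain. Bernoulli's inequality gives $\rho^n\ge1-2\pi/\sqrt\tau$. Taking real parts,

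$$
\lambda\ge(1-n/K)(1+\rho^n)\ge2-4\pi/\sqrt\tau-2/K\ge2-13/\sqrt\tau .
$$

Part (d) is proved in Section 5. ∎

### A.3 Tuning the Gain

Let $\beta=\max\{\lambda-1,1/(1+\tau)\}$. By (c), $\lambda\ge3/2$ when $\tau\ge676$. Hence $\beta\ge1/677$ in all cases.

**Lemma A.2.** For every nonzero $p\in\mathbb R^2$ and every $\rho\in[0,\lambda]$, some pattern on $\mathbb R^2$ satisfies

$$
\|A^\top p\|=\rho\|p\|,\qquad\frac1K\sum_k\|P_k^\top p\|\ge\beta\|p\|.
$$

*Proof.* Rotate an optimal chain so that $w_0=p/\|p\|$. Its mean norm is at least $\lambda-1$ by the triangle inequality. Since $\|d_j\|\le\gamma\|w_{j-1}\|$, its mean norm is also at least $\frac1K\sum_{j<K}(1-\gamma)^j\ge1/(1+\tau)$.

Interpolate the chain linearly and stop it at a real time $a\in[0,K-1]$. The vectors $w_{\min(j,a)}$ form a chain. Because $\gamma\le1$, the norm is nonincreasing along the interpolated path, so stopping does not decrease the mean norm. The value $\|w_0-\bar w\|$ varies continuously from $0$ to $\lambda$ with $a$, and so takes the value $\rho$. ∎

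## B PROOF OF THE UPPER BOUNDS

### B.1 Preliminaries

We compare a run on $D$ with a run on $D'$, marked by primes. They use the same batches, and each noise vector of the second run is that of the first plus a shift.

**Lemma B.1.** Order the noise vectors. Suppose that the $j$-th shift depends only on earlier noise and has norm at most a constant $\bar a_j$. If the two views always coincide, then the view is $\mu$-GDP with $\mu^2=\sum_j\bar a_j^2/(S\sigma_g)^2$.

*Proof.* The original noise can be recovered sequentially from the shifted noise. Given its predecessors, the $j$-th shifted vector is therefore Gaussian, with covariance $(S\sigma_g)^2I$ and mean of norm at most $\bar a_j$. By adaptive composition, the shifted and unshifted sequences form a $\mu$-GDP pair. Running the algorithm on $D'$ maps them to the laws of the view under $D$ and $D'$ respectively. ∎

**Lemma B.2** (Steering a helper). Consider two local runs from the same point, on the same $\nu$-smooth losses, with $\|h'-h\|\le b$. Let $\|e\|\le2\eta Kb$. There are shifts, each depending only on $h$, $h'$, $e$ and the current iterate, that produce $y'^K-y^K=e$. Their norms are bounded by constants whose squares sum to at most $32(1+\tau)Kb^2$.

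*Proof.* Let $L=\min\{K,\lfloor1/\gamma\rfloor\}$ and $e^k=(1-(K-k)/L)_+\,e$. Writing $f^k$ for the loss at step $k$, the shifts

$$
a^k=h'-h-\frac{e^k-e^{k-1}}\eta-\big[\nabla f^k(y^{k-1}+e^{k-1})-\nabla f^k(y^{k-1})\big]
$$

give $y'^k-y^k=e^k$. Since $\gamma\le1/L$, we have $\|a^k\|\le b\,(1+\mathbf 1_{k>K-L}\,4K/L)$. The squares of these bounds sum to $Kb^2(9+16K/L)$, and $K/L\le\max\{1,2\tau\}$. ∎

### B.2 Proof of Proposition 4.1

Order the noise by round, with user 1 first in each round. User 1 receives no shift. Let $\Delta^t=c_1'^t-c_1^t$. We maintain the invariant

$$
x'^t=x^t,\qquad c'^t=c^t,\qquad c_i'^t-c_i^t=-\Delta^t/(M-1)\quad(i\ge2). \tag{4}
$$

**Step 1: user 1.** Let $f$ be convex and $\nu$-smooth, and set $e=y'-y$ and $g=\nabla f(y')-\nabla f(y)$. Cocoercivity gives $\|g\|^2\le\nu\langle g,e\rangle$. Hence $g=He$, where $H=gg^\top/\langle g,e\rangle$ (or $0$ if $g=0$) satisfies $0\preceq H\preceq\nu I$.

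The difference of the two local runs of user 1 is thus itself a run of the form (2). It has $x=0$ and $h=\Delta^{t-1}$, and $r_k$ is the change in the batch gradient caused by the differing record. At most $\bar N$ of the $r_k$ are nonzero, and each has norm at most $S$. Therefore

$$
\|\Delta^t\|\le\lambda\|\Delta^{t-1}\|+S\bar N/K .
$$

Also $\|\Delta^t\|\le2\mathcal C=sRS$, since both control variates are averages of bounded gradients plus the same noise. So $\|\Delta^t\|\le SB_t$, where $B_t=\min\{\bar N\Gamma_t/K,sR\}$ is nondecreasing.

**Step 2: helpers.** Apply Lemma B.2 to each helper with

$$
b=\frac{SB_t}{M-1},\qquad e=\frac{\eta K(\Delta^t-\Delta^{t-1})}{M-1}.
$$

By (1), this restores (4). In Lemma B.1, round $t$ contributes at most $32(1+\tau)KB_t^2/((M-1)\sigma_g^2)$ to $\mu^2$. ∎

### B.3 Upper Bound in Theorem 4.1

Let $n$ be the number of $t\le T$ with $32(1+\tau)\Gamma_t^2\le M-1$. In the first $T-n$ rounds, shift each noise vector of user 1 by $\nabla F_1(y)-\nabla F_1'(y)$, where $y$ is its current iterate. The two runs stay identical, at a cost of $K/\sigma_g^2$ per round. In the last $n$ rounds, use the coupling of Section B.2 with $\bar N=K$. Lemma B.1 gives

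$$
\mu_\star^2\le\frac K{\sigma_g^2}\sum_{t=1}^T\min\Big\{1,\frac{32(1+\tau)\Gamma_t^2}{M-1}\Big\}\le\frac{64K\Psi}{\sigma_g^2}. \qquad∎
$$

### B.4 Proof of Proposition 4.2

Condition on the batches, and give user 1 no shift. In DP-FedAvg there are no corrections. In Option I, $\|\Delta^t\|\le S$, because both control variates are computed at the same point $x^{t-1}$.

In either case, (2) shows that the endpoints of user 1 differ by some $e_1$ with $\|e_1\|\le2\eta KS$. Apply Lemma B.2 with $b=S/(M-1)$ and $e=-e_1/(M-1)$, which makes $x'^t=x^t$. For Option I, also shift the $K$ additional noise vectors of each helper by $-\Delta^t/(M-1)$, which restores (4). The cost per round is at most $(32(1+\tau)+1)K/((M-1)\sigma_g^2)$, whatever the batches. ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 A Linear Model and Its Realization

The *linear model* is DP-SCAFFOLD on $\mathbb R^2$, started at $0$, with noisy gradients

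$$
g_i^k=H_i^{t,k}y_i^{k-1}+\xi_i^{t,k}+\mathbf 1_{i=1}\,\theta B^{t,k}u^{t,k}.
$$

Here $\theta=\pm1$ encodes the dataset, the patterns $H_i^{t,\cdot}$ and vectors $u^{t,k}$ are fixed, and the $B^{t,k}$ are independent Bernoulli($s$) variables. We now embed this time-dependent model in fixed convex losses on $\mathbb R\times\mathbb R^2$. Index the steps $(t,k)$ chronologically by $j\in[N]$, where $N=KT$.

**Lemma C.1.** Let $\nu'\in[\nu/2,\nu]$. Suppose that $0\preceq H_i^j\preceq\nu'I$ for all $i,j$, and that $\Lambda:=\mathcal C(1-2\max_j\|u^j\|)/3>0$. There are reals $\alpha_j,\alpha_j',z_j$, a radius $r>0$ and convex functions $\phi_i,\chi^\theta$, none depending on $R$, with the following properties.

1. Each $\phi_i$ is $\nu'$-smooth, $\nabla\chi^\theta$ is Lipschitz, and $\phi_i$ and $\phi_i+\chi^\theta$ are $\mathcal C$-Lipschitz.
2. If the algorithm starts at $0$ and every user's gradient at each step $j$ is exactly $(-\alpha_j,0)$, then step $j$ is taken from $(z_j,0)$.
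3. Within distance $r$ of $(z_j,0)$, we have $\nabla\phi_i(z,w)=(-\alpha_j,H_i^jw)$ and $\nabla\chi^\theta=(\alpha_j',2\theta\mathcal Cu^j)$.

If $u^j$ is constant, one can take $\chi^\theta$ linear, $\alpha_j'=0$ and $r=\gamma\eta\Lambda/(32N)$.

*Proof.* **The clock.** Let $\alpha_j=\Lambda(1-\gamma j/(4N))$ and $r=\gamma\eta\Lambda/(32N)$, and define $z_j$ by item 2. All corrections vanish in that run and $\eta_g\ge1$, so $z_{j+1}-z_j\ge\eta\alpha_j\ge3\eta\Lambda/4$. The points $\hat z_j=z_j+\alpha_j/\nu'$ therefore satisfy $\hat z_{j+1}-\hat z_j\ge\eta\Lambda/2$.

Choose affine functions $\ell_j$ of slope $-\alpha_j$ such that $\ell_j$ and $\ell_{j+1}$ cross midway between $\hat z_j$ and $\hat z_{j+1}$. Consecutive slopes increase by $\gamma\Lambda/(4N)$. Within distance $\eta\Lambda/8$ of $\hat z_j$, the function $\ell_j$ thus exceeds all the others by at least $\Lambda r$.

**The curvature.** For $H=H_i^j$, with pseudo-inverse $H^+$, define

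$$
\psi_i^j(w)=\max\Big\{\langle g,w\rangle-\tfrac12g^\top(H^+-I/\nu')g\ :\ g\in\operatorname{range}H,\ \|g\|\le\Lambda\Big\}.
$$

The quadratic form is nonnegative on the range of $H$. So $\psi_i^j$ is convex and $\Lambda$-Lipschitz, with $0\le\psi_i^j(w)\le\Lambda\|w\|$. If $\|Hw\|\le\Lambda$, then $g=Hw$ is a maximizer at $\hat w=w-Hw/\nu'$, so $Hw\in\partial\psi_i^j(\hat w)$.

Let $\Theta_i(z,w)$ be the maximum of the functions $\ell_j(z)+\psi_i^j(w)$ and of $\Lambda\|(z,w)\|-b$. The last piece only ensures coercivity, and $b$ is chosen so large that it is inactive at the points considered below. Define the Moreau envelope

$$
\phi_i(y)=\min_{y'}\ \Theta_i(y')+\tfrac{\nu'}2\|y-y'\|^2 .
$$

It is convex, $\nu'$-smooth and $2\Lambda$-Lipschitz, and $\nabla\phi_i(y)=g$ if and only if $g\in\partial\Theta_i(y-g/\nu')$.

Let $(z,w)$ be within distance $r$ of $(z_j,0)$. Then $\|Hw\|\le\Lambda$ and $\|\hat w\|\le r$, so piece $j$ attains the maximum at $(z+\alpha_j/\nu',\hat w)$. This gives $\nabla\phi_i(z,w)=(-\alpha_j,Hw)$.

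**The record.** If $u^j=u$ is constant, take $\chi^\theta=2\theta\mathcal C\langle u,w\rangle$. Otherwise choose affine functions $\tilde\ell_j$ of slope $-\alpha_j$ that cross midway between consecutive $z_j$. Convolve $\max_j[\tilde\ell_j(z)+2\theta\mathcal C\langle u^j,w\rangle]$ with a smooth probability density of small support, and decrease $r$ as needed. In both cases the Lipschitz constant of $\phi_i+\chi^\theta$ is at most $3\Lambda+2\mathcal C\max_j\|u^j\|=\mathcal C$. ∎

**The datasets.** In $D^\theta$, user $i$ holds $R$ copies of $\phi_i$, except that one record of user 1 is $\phi_1+\chi^\theta$. These datasets are neighbors. They satisfy Assumption 2 if $\chi^\theta$ is linear. They satisfy Assumption 1 if $\nu'<\nu$ and $R$ is large.

Define the *affine run* by using the formulas of item 3 at step $j$, wherever the iterate lies. Its $w$-component is $S$ times the linear model. All its deviations from the points $(z_j,0)$ are $S$ times random vectors whose law does not depend on $R$. Let $\mathcal E$ be the event that these deviations are all at most $r$. On $\mathcal E$, the run on $D^\theta$ equals the affine run. Since $S=2\mathcal C/(sR)$, we have $\mathbb P(\mathcal E)\to1$ as $R\to\infty$.

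### C.2 Linear Tests

Write $A_t$ and $P_{t,k}$ for the matrices of user 1 in round $t$ of the linear model, and set

$$
\zeta^t=\frac1K\sum_kP_{t,k}\big(\xi_1^{t,k}+\theta B^{t,k}u^{t,k}\big).
$$

**Lemma C.2.** Let $s=1$. Suppose that a linear function of the view equals $Z=\sum_t\langle p_t,\zeta^t\rangle+Z'$ for every choice of the $u^{t,k}$. Suppose that $Z'$ is a linear function of the helpers' noise with variance at most $V\sigma_g^2/K$, and that the pattern of round $t$ is given by Lemma A.2 for $p_t$. Then

$$
\mu_\star^2\ge\frac{\beta^2K}{\sigma_g^2}\cdot\frac{(\sum_t\|p_t\|)^2}{\sum_t\|p_t\|^2+V}. \tag{5}
$$

*Proof.* Take $u^{t,k}$ of norm $1/2$, aligned with $P_{t,k}^\top p_t$. Then $Z$ is Gaussian, and its means under $\theta=\pm1$ differ by at least $\beta\sum_t\|p_t\|$. Its variance does not depend on $\theta$, and is positive and at most $(\sum_t\|p_t\|^2+V)\sigma_g^2/K$.

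Now multiply all $H_i^{t,k}$ and $u^{t,k}$ by $a\in[1/2,1)$, keeping the same function $Z$ of the view. Apply Lemma C.1 with $\nu'=a\nu$ and let $R\to\infty$. Definition 2.1 passes to limits in total variation. Hence $\mu_\star$ is at least the gap between the means of $Z$ divided by its standard deviation. Both are continuous in $a$, so we may let $a\to1$. ∎

**Removing the public feedback.** Give all helpers the constant pattern $H=0$ or the constant pattern $H=\nu I$. Their matrix $A$ is then $\varphi I$ with $\varphi\in[0,1]$. Let $W^t$ be the sum, over helpers, of the last term in (2). The $W^t$ are independent centered Gaussians.

- If $H=0$, then $\varphi=0$ and each coordinate of $W^t$ has variance $(M-1)\sigma_g^2/K$.
- If $H=\nu I$, this variance is $(M-1)\sigma_g^2K^{-2}\sum_{k<K}(1-\gamma)^{2k}\le M\sigma_g^2/(K\tau)$.

Starting from zero, define $\tilde c^t=A_t\tilde c^{t-1}+\zeta^t$ and $\tilde W^t=\varphi\tilde W^{t-1}+W^t$. By (2) and induction, both $c_1^t-\tilde c^t$ and $\sum_{i\ge2}c_i^t-\tilde W^t$ are linear functions of the past view, with coefficients independent of $\theta$ and $u$. Therefore

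$$
o^t=\tilde c^t+\tilde W^t
$$

is a linear function of the view.

### C.3 Lower Bounds in Theorems 4.1 and 4.2

Set

$$
m=\max\{1,M/(1+\tau)\},\qquad G_j=\min\{\Gamma_j,\sqrt m\},\qquad G=\sum_{j\le T}G_j .
$$

Then $\Psi=\sum_jG_j^2/m\le GG_T/m$. We choose the patterns backwards in time and write $q_j=\|p_{T+1-j}\|$. It suffices to construct a test with

$$
G_j/12\le q_j\le3G_j,\qquad V\le C\,mG/G_T \tag{6}
$$

for a universal constant $C$. Indeed, (6) gives $\sum_jq_j^2\le9G_TG\le9mG/G_T$. Then (5) yields $\mu_\star^2\gtrsim KGG_T/(m\sigma_g^2)\ge K\Psi/\sigma_g^2$.

**Case 1: $\tau\le676$.** Give the helpers $H=0$, and let $Z=\sum_t\langle b_t,o^t\rangle$. This test has the form required by Lemma C.2, with

$$
p_T=b_T,\qquad p_t=A_{t+1}^\top p_{t+1}+b_t,\qquad V=M\sum_t\|b_t\|^2 .
$$

Any positive sequence $(q_j)$ can be realized as follows, with $q_0=0$. Take $\|b_T\|=q_1$. For $j\ge2$ and $t=T+1-j$, choose the pattern of round $t+1$ by Lemma A.2 for $p_{t+1}$, with $\rho=\min\{\lambda,q_j/q_{j-1}\}$. Take $b_t$ aligned with $A_{t+1}^\top p_{t+1}$ and of norm $(q_j-\lambda q_{j-1})_+$. Round 1 uses any pattern that Lemma A.2 provides for $p_1$. This gives

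$$
V=M\sum_j(q_j-\lambda q_{j-1})_+^2 . \tag{7}
$$

Let $n$ be the largest integer in $[T]$ with $\lambda^{n-1}\le2$. Choose

$$
q_j=G_j\quad(j\le n),\qquad q_j=\min\{\lambda^{j-n}\Gamma_n,\sqrt m\}\quad(j>n).
$$

We have $G_j\le\lambda G_{j-1}+1$. This is clear if $G_{j-1}=\Gamma_{j-1}$, and otherwise follows from $\sqrt m\le\Gamma_{j-1}$ and $(1-\lambda)\Gamma_{j-1}\le1$.

If $j>n$, then $\lambda^n>2$. In that case $q_j\le\lambda q_{j-1}$, and

$$
\frac{\lambda^{j-n}\Gamma_n}{\Gamma_j}=\frac{\lambda^j-\lambda^{j-n}}{\lambda^j-1}\in[1/2,1].
$$

So $G_j/2\le q_j\le G_j$ for all $j$, and (7) gives $V\le Mn\le677\,mn$.

Finally, for $0\le i\le n/2$ we have $\Gamma_T=\Gamma_i+\lambda^i\Gamma_{T-i}\le3\Gamma_{T-i}$, with $\Gamma_0=0$. Hence $G_{T-i}\ge G_T/3$ for these $i$, and $n\le6G/G_T$. This proves (6).

**Case 2: $\tau>676$.** Here $\lambda\in[3/2,2]$. Give the helpers $H=\nu I$, fix a unit vector $v$, and take

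$$
Z=\langle v,o^T-\varphi o^{T-1}\rangle,\qquad o^0=0 .
$$

Only $W^T$ remains of the helpers' noise, so we may take $V=M/\tau\le2m$. The coefficients are

$$
p_T=v,\qquad p_{T-1}=A_T^\top v-\varphi v,\qquad p_t=A_{t+1}^\top p_{t+1}\quad(t\le T-2).
$$

Use $\rho=\lambda$ in round $T$, so that $q_1=1$ and $q_2\in[1/2,3]$. By Lemma A.2, we can then arrange $q_j=q_2\min\{\lambda^{j-2},\sqrt m\}$ for all $j\ge2$. Since $\lambda^{j-2}\le\Gamma_j\le6\lambda^{j-2}$, (6) holds. This completes the proof of Theorem 4.1. ∎

**Proof of Theorem 4.2.** The construction leading to (7) is valid for every $\tau$. Use it with $q_j=\min\{\lambda^{j-1},\sqrt M\}$, so that $V=M$. We may assume $T>t_0$. Then $\sum_jq_j\ge(T-t_0)\sqrt M$ and $\sum_jq_j^2+V\le(T+1)M$. By (5),

$$
\frac{\mu_\star}{\mu_{\rm loc}}\ge\beta\,\frac{T-t_0}{\sqrt{T(T+1)}}\ge(\lambda-1)\Big(1-\frac{t_0+1}T\Big).
$$

The upper bound holds by post-processing, and the limit follows from Proposition 3.1(c). ∎

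### C.4 Proof of Theorem 4.3

Asymptotics are as $M\to\infty$, with constants depending on the fixed parameters. In the linear model, give the helpers $H=0$ and take $u^{t,k}=u$ constant. Let $Y^t=\sum_{j\le t}(c_1^j+W^j)$. By (1) and (2),

$$
x^t=-\frac{\eta_g\eta K}MY^t,\qquad h_1^t=\Big(1-\frac1M\Big)c_1^t-\frac{W^t}M,\qquad
c_1^t=A_th_1^{t-1}-\frac{\eta_g}M(I-P_{t,0})Y^{t-1}+\zeta^t. \tag{8}
$$

**Step 1: the test.** Fix a unit vector $v$. Starting from $a_T=0$ and $b_T=v$, define backwards

$$
p_t=\Big(1-\frac1M\Big)a_t+b_t,\qquad a_{t-1}=A_t^\top p_t,\qquad b_{t-1}=b_t-\frac{\eta_g}M(I-P_{t,0})^\top p_t .
$$

Put $\hat b_t=b_t-a_t/M$. By (8), the quantity $\langle a_t,h_1^t\rangle+\langle b_t,Y^t\rangle$ increases by $\langle p_t,\zeta^t\rangle+\langle\hat b_t,W^t\rangle$ in round $t$. Therefore

$$
Z:=\langle v,Y^T\rangle=\sum_t\langle p_t,\zeta^t\rangle+\sum_t\langle\hat b_t,W^t\rangle,
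$$

and $Z$ is a function of $x^T$.

Choose the pattern of round $t$ so that $\|a_{t-1}\|=\lambda\|p_t\|$. Between this pattern and its reflection across the line through $p_t$, keep the one with the larger $\langle a_{t-1},v\rangle$. Since $\|I-A_t\|\le1$, the two candidates for $a_{t-1}$ average to a nonnegative multiple of $p_t$. Hence

$$
\langle p_t,v\rangle\ge0\quad\Longrightarrow\quad\langle a_{t-1},v\rangle\ge0. \tag{9}
$$

**Step 2: growth.** Let $\rho=(1+\lambda)/2$ and $\varepsilon=2\rho/((\rho-1)\sqrt M)$. For large $M$, we have $\lambda-3\varepsilon\ge\rho$ and $\lambda/M\le\varepsilon$. We prove by backward induction on $t$ that:

- $\|p_{j-1}\|\ge(\lambda-3\varepsilon)\|p_j\|$ for all $t<j\le T$;
- either $\varepsilon\|p_t\|\ge1$ or $\langle p_t,v\rangle\ge0$.

Both hold at $t=T$. Suppose they hold at $t$. Since $\eta_g\le\sqrt M$,

$$
\|b_{t-1}-v\|\le\frac2{\sqrt M}\sum_{j\ge t}\|p_j\|\le\varepsilon\|p_t\|.
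$$

If $\varepsilon\|p_t\|\ge1$, then $\|b_{t-1}\|\le2\varepsilon\|p_t\|$. This gives the growth bound, and hence $\varepsilon\|p_{t-1}\|\ge1$. Otherwise (9) applies, so $\|(1-1/M)a_{t-1}+v\|\ge(1-1/M)\lambda\|p_t\|$. The growth bound follows again, and $\langle p_{t-1},v\rangle\ge1-\varepsilon\|p_t\|>0$.

Since $T\varepsilon\to0$, we conclude, with $p_{T+1}=0$, that

$$
\|p_1\|=\Omega(\sqrt{M\log M}),\qquad\sum_t\|p_t\|=O(\|p_1\|),\qquad\|\hat b_t\|\le1+2\varepsilon\|p_{t+1}\|.
$$

**Step 3: separation.** Under either value of $\theta$,

$$
\operatorname{Var}Z=O\Big(\sum_t\|p_t\|^2+M\sum_t\|\hat b_t\|^2\Big)=O(\|p_1\|^2+MT)=O(\|p_1\|^2).
$$

The mean of $Z$ is $\theta s\langle u,U\rangle$, where

$$
U=\sum_t(p_t-a_{t-1})=-a_0+\sum_t\hat b_t .
$$

Thus $\|U\|\ge\lambda\|p_1\|-T-O(\varepsilon\|p_1\|)\ge\|p_1\|$ for large $M$. The patterns do not depend on $u$, so we may set $u=U/(4\|U\|)$. The two means then differ by $\Delta\ge s\|p_1\|/2$.

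Let $(Z_+,Z_-)$ be a maximal coupling of the two laws, and let $\mathrm{TV}$ be their total variation distance. By Cauchy–Schwarz,

$$
\Delta^2\le\mathrm{TV}\cdot\mathbb E(Z_+-Z_-)^2\le\mathrm{TV}\cdot\big(\Delta^2+O(\|p_1\|^2)\big).
$$

So $\mathrm{TV}$ is bounded below by a positive constant in the linear model.

**Step 4: the number of records.** Apply Lemma C.1 with $\nu'=\nu$ and linear $\chi^\theta$, so that $r=\Omega(1/\log M)$. It remains to show that $\mathbb P(\mathcal E)\to1$. By (8),

$$
\|c_1^t\|_{L^2}\le\lambda\|c_1^{t-1}\|_{L^2}+\frac2{\sqrt M}\sum_{j<t}\|c_1^j\|_{L^2}+O(\sqrt t).
$$

The quantity $\omega_t=\max_{j\le t}\lambda^{-j}\|c_1^j\|_{L^2}$ therefore satisfies $\omega_t\le(1+O(M^{-1/2}))\,\omega_{t-1}+O(\sqrt t\,\lambda^{-t})$. Hence $\omega_T=O(1)$. As $\lambda^T=O(\sqrt{M\log M})$, we obtain

$$
\|x^t\|_{L^2}=O(\sqrt{\log M}),\qquad\|h_1^t\|_{L^2}=O(\sqrt{M\log M}),\qquad\|h_i^t\|_{L^2}=O(1)\quad(i\ge2).
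$$

Each local iterate of user $i$ has $L^2$ norm $O(\|x^{t-1}\|_{L^2}+\|h_i^{t-1}\|_{L^2}+1)$. In the clock coordinate of the affine run, the deviations divided by $S$ follow a run with zero curvature, and have $L^2$ norm $O(\sqrt T)$.

The second moments of all $MKT$ deviations in the affine run thus sum to $O(S^2M\log^2M)$. By Markov's inequality,

$$
\mathbb P(\mathcal E^c)=O(S^2M\log^2M/r^2)=O(M\log^4M/R^2)\to0 .
$$

The separation of Step 3 therefore holds, up to $o(1)$, for the final models on $D^{+}$ and $D^{-}$. ∎
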